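# On the Strongest Efficient Notion of Multi-Class Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Gopalan, Hu and Rothblum showed that projected smooth calibration can be audited in time polynomial in the number of labels $k$, whereas calibration against all Lipschitz weights needs exponentially many samples. We ask whether there is a *strongest* efficient notion between the two.

We show that there is. Consider all notions whose weights are Lipschitz, that treat the labels symmetrically, and that can be audited by estimating polynomially many weighted calibration errors to inverse-polynomial precision. This model of auditing includes kernel methods. We give one explicit *rank kernel* whose calibration error controls all these notions at once, up to an additive $\varepsilon$. A single polynomial-time post-processing therefore achieves all of them without increasing squared loss. Its exponent is $O(\varepsilon^{-1}\log(1/\varepsilon))$, which is optimal up to the logarithm. Projected smooth calibration, low-degree calibration and the $\ell_1$-Laplace kernel all lack this property.

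For notions that are preserved when labels are merged, we also determine the cost of auditing in this model up to constant factors. Outside a countable set of error levels, a nontrivial cost is either superpolynomial or $\Theta(k^{d+1})$ for an explicitly characterized integer $d$.

## 1 Introduction

A $k$-class predictor outputs a vector $v$ in the simplex $\Delta_k$. It is perfectly calibrated if the one-hot label $y$ satisfies $\mathbf E[y\mid v]=v$. This condition is too expensive to check for large $k$. One therefore picks a family $\mathcal W$ of weights $w:\Delta_k\to[-1,1]^k$ and asks that the *weighted calibration error* [GKSZ22] be small:
$$
\mathrm{CE}_{\mathcal W}(\mathcal D)=\sup_{w\in\mathcal W}|\mathrm{cor}_{\mathcal D}(w)|,\qquad
\mathrm{cor}_{\mathcal D}(w)=\mathbf E_{(v,y)\sim\mathcal D}\langle y-v,w(v)\rangle .
$$

Gopalan, Hu and Rothblum [GHR24] found an expressive family that is efficient. In their *projected smooth calibration*, each coordinate of $w$ is a Lipschitz function of a linear form, and error $\alpha$ can be audited in time $k^{O(1/\alpha)}$. They also proved that *full smooth calibration*, which allows all Lipschitz weights, requires $\exp(k)$ samples.

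This leaves room for an unending series of stronger efficient notions, each with its own algorithm. We ask whether the series has an end.

> *Is there one efficient notion of multi-class calibration that implies all the others?*

Without further conditions the answer is no. Each single Lipschitz weight is easy to audit, and together they give full smooth calibration. An arbitrary weight, however, depends on the names of the labels. Class-wise, subset, projected, sigmoid and low-degree calibration do not: they are unchanged when the labels are permuted. We show that this symmetry changes the answer.

### 1.1 Our Contributions

We measure the efficiency of a notion by *calibration queries*. An auditor adaptively chooses $q$ arbitrary weights and learns each value $\mathrm{cor}_{\mathcal D}(w)$ to within $\tau$. Its *cost* is $q/\tau^2$, and its running time is unrestricted. The model covers the efficient auditors of [GHR24, GKSZ22]. Our main algorithm is an ordinary polynomial-time algorithm that works from samples.

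**A complete notion.** The rank kernel compares two predictions in two steps. It checks that their sorted entries agree after rounding, and it then measures the overlap between their top-$N$ label sets at geometrically spaced $N$.

**Theorem 1.1** (Informal statement of Theorem 3.2 and Corollary 3.3). *Fix $c\ge1$ and $\varepsilon\in(0,1/2)$. Using the rank kernel, any predictor can be post-processed in time $k^{O(c\,\varepsilon^{-1}\log(1/\varepsilon))}$, with no increase in squared loss, so that the following holds. For every $\alpha$ and every Lipschitz, label-symmetric family $\mathcal W$ that can be audited at level $\alpha$ with cost $k^c$, the new predictor has $\mathrm{CE}_{\mathcal W}\le\alpha+\varepsilon$.*

The algorithm is given neither $\mathcal W$ nor its auditor. Behind the theorem is a statement about individual distributions (Theorem 4.1). If the rank kernel sees almost no miscalibration, then a small perturbation followed by a random relabeling hides the miscalibration from every query.

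**Notions that survive merging labels.** A motivation of [GHR24] is that calibration should persist when labels such as *cat* and *dog* are merged into *animal*. For notions with this property we find the exact exponent.

**Theorem 1.2** (Informal statement of Theorem 5.1). *Let $\mathcal W$ be a Lipschitz notion whose error does not grow when labels are merged. Let $\alpha_d$ be the largest $\mathcal W$-error of an exactly degree-$d$ calibrated predictor. Auditing at level $\alpha\in(\alpha_d,\alpha_{d-1})$ has cost $\Theta(k^{d+1})$. Below $\lim_d\alpha_d$ the cost is superpolynomial.*

**Limits.** Section 6 shows that any algorithm detecting violations of all the notions in Theorem 1.1 needs $k^{\Omega(1/\varepsilon)}$ samples. It shows that the rank kernel cannot be replaced by projected smooth calibration, or by any kernel that depends only on $\langle v,v'\rangle$ and $\|v-v'\|_1$. It also shows that symmetry and smoothness are both needed, and that query cost cannot be replaced by sample complexity.

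We do not prove completeness against notions with arbitrary polynomial-time auditors. That question remains open.

### 1.2 Further Discussion of Related Work

Kernel calibration errors for many classes were studied in [WLZ19]. For two classes, the Laplace kernel error is polynomially related to smooth calibration [BGHN23], so one efficient measure controls all Lipschitz weights. The lower bound of [GHR24] rules this out for large $k$. Later work proposes other tractable notions [BN25, FHT26] and compares the logical strength of existing ones [RYG26]. We know of no earlier completeness result for large $k$.

The closest precedent for Theorem 1.1 is due to Kothari and Livni [KL19]. They construct a kernel on the Boolean cube that simulates all permutation-invariant kernels there, using the commutativity of the Johnson scheme. For real inputs they treat kernels that depend only on the inner product, which Theorem 6.2 shows to be insufficient here. A prediction has entries at about $\log k$ scales, and the corresponding algebra is noncommutative and has superpolynomial dimension. Lemma 4.2 is what keeps our loss polynomial.

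We use Birgé's geometric partition of monotone densities [Bir87], the spectrum of random transpositions [DS81], and a tensor version of harmonic polynomials on the slice (see [FM19]). Comparing rankings by top-$N$ overlaps is classical [FKS03], and other kernels on rankings are analyzed in [MRW+16].

Calibration queries are analogous to correlational statistical queries [Fel08], which can be weaker than general statistical queries [DKR25]. Theorem 1.2 follows the pattern-matrix approach [She11], used by Gollakota, Karmalkar and Klivans [GKK20] to bound correlational learning in terms of approximate degree. We show that merging labels supplies the required lifting on the simplex, and that it gives matching exponents.

### 1.3 Organization

Section 2 defines the model. Section 3 introduces the rank kernel and states the main theorem, which Section 4 proves. Section 5 treats merging, and Section 6 gives the lower bounds.

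## 2 Calibration Notions and Query Auditors

A permutation $\pi\in S_k$ acts on $\mathbb R^k$ by $\pi e_i=e_{\pi(i)}$. We write $\pi\mathcal D$ for the law of $(\pi v,\pi y)$, and $v^\downarrow$ for $v$ sorted in nonincreasing order. All weights and feature maps are measurable.

**Definition 2.1.** A weight is *smooth* if $\|w(v)-w(v')\|_\infty\le\|v-v'\|_1$ for all $v,v'$. A family is smooth if its members are. It is *symmetric* if it contains $v\mapsto\pi w(\pi^{-1}v)$ whenever it contains $w$.

For a symmetric family, $\mathrm{CE}_{\mathcal W}(\pi\mathcal D)=\mathrm{CE}_{\mathcal W}(\mathcal D)$.

**Definition 2.2** (Query auditor). A query auditor is a randomized procedure that adaptively submits at most $q$ weights $w:\Delta_k\to[-1,1]^k$. Each is answered by a number within $\tau\in(0,1]$ of $\mathrm{cor}_{\mathcal D}(w)$. After its last query, it may also inspect the marginal law of $v$.

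It audits $\mathcal W$ *at level $\alpha$* if, for every valid way of answering, it accepts each perfectly calibrated $\mathcal D$ and rejects each $\mathcal D$ with $\mathrm{CE}_{\mathcal W}(\mathcal D)>\alpha$, in both cases with probability at least $2/3$. Its *cost* is $q/\tau^2$.

The queries need not be smooth or belong to $\mathcal W$. Access to the marginal lets the auditor simulate any non-adaptive statistical query algorithm.

For a kernel $K(v,v')=\langle\psi(v),\psi(v')\rangle$, where $\psi$ maps into the unit ball of $\ell_2$, define
$$
\mathrm{kCE}_K(\mathcal D)^2=\sum_{i=1}^k\big\|\mathbf E[(y_i-v_i)\psi(v)]\big\|^2=\mathbf E\big[\langle y-v,y'-v'\rangle K(v,v')\big].
$$
Here $(v,y)$ and $(v',y')$ are independent draws from $\mathcal D$. The next lemma places kernel methods inside the model.

**Lemma 2.3.** *For $\eta\in(0,1]$, one query of tolerance $\eta^2/5000$ distinguishes perfect calibration from $\mathrm{kCE}_K\ge\eta$ with probability at least $2/3$.*

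*Proof.* Let $g_i(v)=\sum_m g_{im}\psi_m(v)$ with independent standard Gaussians $g_{im}$, and set it to zero where the series diverges. Then $\mathrm{cor}_{\mathcal D}(g)$ is a centered Gaussian with standard deviation $\mathrm{kCE}_K(\mathcal D)$. If this is at least $\eta$, then $|\mathrm{cor}_{\mathcal D}(g)|\ge\eta/5$ with probability at least $0.84$.

Put $R=200/\eta$, and obtain $w$ by clipping each coordinate of $g/R$ to $[-1,1]$. Clipping changes a number $t$ by at most $t^2$, so $\mathbf E|\mathrm{cor}_{\mathcal D}(w)-\mathrm{cor}_{\mathcal D}(g)/R|\le2/R^2$. By Markov's inequality, with probability at least $0.74$,
$$|\mathrm{cor}_{\mathcal D}(w)|\ge\eta/(5R)-20/R^2=\eta^2/2000.$$
We reject when the answer exceeds the tolerance in absolute value. ∎

Lower bounds in the model come from a standard variance argument (compare [MS22, GKK20]).

**Lemma 2.4.** *Let $\mathcal D$ be a random distribution that always satisfies $\mathrm{CE}_{\mathcal W}(\mathcal D)>\alpha$. If $\mathbf E[\mathrm{cor}_{\mathcal D}(w)^2]\le\delta$ for every fixed weight $w$, then auditing $\mathcal W$ at level $\alpha$ costs at least $1/(3\delta)$.*

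*Proof.* Answer zero whenever that is valid. For fixed coins, the queries made along the all-zero transcript do not depend on $\mathcal D$. Zero is valid for all of them except with probability $q\delta/\tau^2$. In that case the auditor has the same view as on the perfectly calibrated distribution with the same marginal. Hence $1/3\ge\Pr[\text{accept}]\ge2/3-q\delta/\tau^2$. ∎

## 3 The Rank Kernel

Fix an integer $r\ge2$. Starting at $k$, apply $N\mapsto N-\lceil N/r\rceil$ until reaching zero. List the resulting numbers as $0=N_0<N_1<\dots<N_L=k$. The gaps $n_\ell=N_\ell-N_{\ell-1}=\lceil N_\ell/r\rceil$ are nondecreasing, and
$$
n_\ell\ge N_\ell/r,\qquad N_{\ell-1}\le e^{-1/r}N_\ell,\qquad L\le1+r\ln k. \tag{1}
$$

A *flag* is a chain $x=(A_1\subset\dots\subset A_L=[k])$ with $|A_\ell|=N_\ell$. The group $S_k$ acts transitively on the set $X$ of flags.

The flag $x(v)$ of a prediction consists of its top-$N_\ell$ label sets $A_\ell(v)$, with ties broken by index. Its *shape* $s(v)\in\mathbb Z_{\ge0}^L$ is given by
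$$
s_\ell(v)=\lceil rL\beta_\ell\rceil,\qquad
\beta_\ell=\sum_{N_{\ell-1}<N\le N_\ell}N\,(v_N^\downarrow-v_{N+1}^\downarrow),
$$
where $v^\downarrow_{k+1}=0$. Since $\sum_\ell\beta_\ell=1$, we have $\sum_\ell s_\ell\le(r+1)L$. The number of shapes is therefore at most $\binom{(r+2)L}{L}\le(e(r+2))^L$.

**Definition 3.1** (Rank calibration). The *rank kernel* is
$$
K_r(v,v')=\mathbb I[s(v)=s(v')]\ \prod_{\ell=1}^L\left(2-\frac{|A_\ell(v)\cap A_\ell(v')|}{N_\ell}\right)^{-1}.
$$
The *rank calibration error* is $\mathrm{rCE}_r=\mathrm{kCE}_{K_r}$.

The kernel can be evaluated in polynomial time, and $K_r(v,v)=1$. To see that it is positive semidefinite, define for $j\in\mathbb Z_{\ge0}^L$ the unit vector
$$
\varphi_j(x)=\bigotimes_{\ell=1}^L\big(\mathbf 1_{A_\ell}/\sqrt{N_\ell}\big)^{\otimes j_\ell}.
$$
Write $|j|=\sum_\ell j_\ell$. Expanding each factor of $K_r$ as a geometric series gives
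$$
K_r(v,v')=\mathbb I[s(v)=s(v')]\sum_j2^{-|j|-L}\langle\varphi_j(x(v)),\varphi_j(x(v'))\rangle. \tag{2}
$$

**Theorem 3.2** (Completeness). *Let $\varepsilon\in(0,1/2)$ and $B\ge1$. Put $r=\lceil28/\varepsilon\rceil$ and $d=\lceil r\ln(8\sqrt B)\rceil$, assume $k\ge rd$, and let*
$$
\eta=\frac1{16Bk^3(30r)^{2(d+L)}}=(kB)^{-O(\varepsilon^{-1}\log(1/\varepsilon))}.
$$
*Suppose $\mathrm{rCE}_r(\mathcal D)\le\eta$. Then $\mathrm{CE}_{\mathcal W}(\mathcal D)\le\alpha+\varepsilon$ for every $\alpha$ and every smooth symmetric family $\mathcal W$ that has a level-$\alpha$ query auditor of cost at most $B$.*

The assumption $k\ge rd$ allows $B$ to be as large as $2^{\Omega(\varepsilon^2k)}$.

For a fixed $\alpha$, let $\mathcal U$ be the union of all families covered by the theorem. It is smooth and symmetric, and Lemma 2.3 audits it at level $\alpha+\varepsilon$ with cost $O(\eta^{-4})$. Thus the union of all these efficient notions is itself efficient.

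**Corollary 3.3.** *In the setting of Theorem 3.2, the following tasks can be solved with probability $1-\delta$, using time and samples $(kB)^{O(\varepsilon^{-1}\log(1/\varepsilon))}\,\mathrm{polylog}(1/\delta)$.*

1. *If $\mathrm{CE}_{\mathcal W}(\mathcal D)>\alpha+\varepsilon$ for some pair $(\mathcal W,\alpha)$ covered by the theorem, find a weight $w$ with $\mathrm{cor}_{\mathcal D}(w)\ge\eta/3$.*
2. *Post-process a predictor, without increasing its squared loss, so that $\mathrm{CE}_{\mathcal W}\le\alpha+\varepsilon$ for all such pairs.*

*Proof.* Let $\mathcal H$ be the unit ball of the reproducing kernel Hilbert space of $K_r$, and let $\psi$ be its feature map. Then
$$\mathrm{CE}_{\mathcal H^k}(\mathcal D)=\sum_i\|\mathbf E[(y_i-v_i)\psi(v)]\|\ge\mathrm{rCE}_r(\mathcal D).$$

We use two results of [GHR24]. Their Theorem 6.2 applies to any kernel with diagonal at most one. Whenever $\mathrm{CE}_{\mathcal H^k}>\eta$, it finds a weight of correlation at least $\eta/3$, using $O(k\eta^{-2}\log(1/\delta))$ samples and polynomially many kernel evaluations. Their Lemma 4.2 uses $O(k/\eta^2)$ calls to this auditor to reach $\mathrm{CE}_{\mathcal H^k}\le\eta$ without increasing squared loss. Both claims now follow from Theorem 3.2. ∎

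## 4 Completeness of Rank Calibration

We derive Theorem 3.2 from the following statement, which involves no weight family.

**Theorem 4.1.** *For every $\mathcal D$ and $r\ge2$ there is a distribution $\mathcal D'$ with two properties.*

1. *For every smooth weight $w$, $\ |\mathrm{cor}_{\mathcal D'}(w)-\mathrm{cor}_{\mathcal D}(w)|\le28/r$.*
2. *For every weight $w$, every integer $1\le d\le k/r$, and uniform $\pi\in S_k$,*
$$
\big(\mathbf E_\pi[\mathrm{cor}_{\pi\mathcal D'}(w)^2]\big)^{1/2}\le2e^{-d/r}+k^{3/2}(30r)^{d+L}\sqrt{\mathrm{rCE}_r(\mathcal D)}.
$$

*Proof of Theorem 3.2.* Suppose $\mathrm{CE}_{\mathcal W}(\mathcal D)>\alpha+\varepsilon$. By part 1 and symmetry, $\mathrm{CE}_{\mathcal W}(\pi\mathcal D')>\alpha$ for all $\pi$. Each term in part 2 is at most $1/(4\sqrt B)$, so Lemma 2.4 applies with $\delta=1/(4B)$. Every level-$\alpha$ auditor then costs at least $4B/3$, a contradiction. ∎

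### 4.1 Low-Level Features of Flags

The real irreducible representations $V_\lambda$ of $S_k$ are indexed by partitions $\lambda$ of $k$. Call $k-\lambda_1$ the *level* of $V_\lambda$. We use three standard facts [Sag01, DS81].

- **(F1)** $V_\lambda$ occurs in the permutation representation on $d$-tuples of distinct labels exactly when its level is at most $d$. This follows from Young's rule.
- **(F2)** Tensoring with the permutation representation $\mathbb R^k$ raises levels by at most one. This follows from the branching rule.
- **(F3)** The average of all transpositions acts on $V_\lambda$ as the scalar $\frac{\sum_j\lambda_j(\lambda_j-2j+1)}{k(k-1)}$, which is at most $\frac{\lambda_1-1}{k-1}$.

The next lemma says that the features $\varphi_j$ control every equivariant feature map of low level. We will take both $d$ and $L$ of order $\log k$, so a loss of $d!$ or $L^d$ would be superpolynomial. We avoid such a loss because label sets of very different sizes have nearly orthogonal indicators.

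**Lemma 4.2.** *Let $d\le k/r$, and let $H$ be a finite-dimensional orthogonal representation whose components have level at most $d$. Let $\Psi:X\to H$ satisfy $\Psi(\pi x)=\pi\Psi(x)$ and $\|\Psi(x)\|\le1$. For every $\mu:X\to\mathbb R$ with $\|\mu\|_1\le1$,*
$$
\Big\|\sum_x\mu(x)\Psi(x)\Big\|^2\le(24r)^{2d}\,\zeta,\qquad\text{where }\ \zeta=\max_{|j|\le d}\Big\|\sum_x\mu(x)\varphi_j(x)\Big\|.
$$

*Proof.* Split $H$ into orthogonal irreducibles. By transitivity, each component of $\Psi(x)$ has norm independent of $x$, and the squared norms sum to at most one. The bound is increasing in $d$, so we may assume that $H$ is irreducible of level exactly $d$. If $d=0$, the claim follows from $|\sum_x\mu(x)|\le\min(1,\zeta)$. Assume $d\ge1$.

Call a tensor in $(\mathbb R^k)^{\otimes d}$ *harmonic* if it is supported on tuples of distinct labels and summing over any one index gives zero. By (F1), $H$ embeds equivariantly in the tensors supported on distinct tuples. After scaling, the embedding is isometric. Summing over an index is an equivariant map to tensors on distinct $(d-1)$-tuples, where $H$ does not occur. We may therefore regard every $\Psi(x)$ as a harmonic tensor.

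**Step 1: an expansion of $\Psi$.** The *cells* of a flag are $C_\ell=A_\ell\setminus A_{\ell-1}$, where $A_0=\emptyset$. A tuple of distinct labels $(i_1,\dots,i_d)$ has *pattern* $b\in[L]^d$ if $i_t\in C_{b_t}$ for all $t$. Let $m_b$ be the number of such tuples. We consider only patterns with $m_b>0$. The inequality $n(n-1)\cdots(n-j+1)\ge(n/e)^j$, valid for $j\le n$, gives
$$
e^{-d}\prod_tn_{b_t}\le m_b\le\prod_tn_{b_t}. \tag{3}
$$

Let $u_b(x)$ be the uniform probability distribution on these tuples, viewed as a tensor. For a pattern $a\in[L-1]^d$ and $J\subseteq[d]$, let $a^J$ be $a$ with the entries in $J$ replaced by $L$. We have $m_{a^J}>0$ because $n_L\ge k/r\ge d$. Define
$$
\xi_a(x)=\sqrt{m_a}\sum_{J\subseteq[d]}(-1)^{|J|}u_{a^J}(x).
$$
Summing $u_b$ over index $t$ gives the uniform distribution for the remaining pattern. The terms for $J$ and $J\triangle\{t\}$ therefore cancel, and $\xi_a(x)$ is harmonic. On tuples that avoid $C_L$, the tensor $\xi_a(x)$ equals $\sqrt{m_a}\,u_a(x)$. These restrictions are orthonormal as $a$ varies.

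Fix a flag $x_0$. The tensor $\Psi(x_0)$ is invariant under the stabilizer of $x_0$, so it is constant on each pattern. Hence there are coefficients with $\sum_ac_a^2\le1$ such that $Y=\Psi(x_0)-\sum_ac_a\xi_a(x_0)$ vanishes on tuples avoiding $C_L$.

We show that $Y=0$ by induction on the number $p$ of entries of a tuple that lie in $C_L$. Given a tuple with $p\ge1$, sum $Y$ over one of those entries. The total is zero because $Y$ is harmonic. Replacements outside $C_L$ contribute zero by induction. The $n_L-p+1\ge1$ replacements in $C_L$ that keep the labels distinct all contribute the same value, so that value is zero.

By equivariance, the same coefficients work for every flag:
$$
\Psi(x)=\sum_ac_a\xi_a(x),\qquad\sum_ac_a^2\le1. \tag{4}
$$

**Step 2: each term is small.** Put $z_a=\sum_x\mu(x)\xi_a(x)$. The tensor $m_bu_b(x)$ is the orthogonal projection of
$$\bigotimes_t\big(\mathbf 1_{A_{b_t}}-\mathbf 1_{A_{b_t-1}}\big)$$
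onto distinct tuples. Expanding gives at most $2^d$ nonzero terms. Up to sign and a fixed reordering of factors, each is some $\varphi_j(x)$ with $|j|=d$, times a scalar at most $\prod_t\sqrt{rn_{b_t}}$. By (3),
$$
\Big\|\sum_x\mu(x)u_b(x)\Big\|\le(2e\sqrt r)^d\,\zeta\prod_tn_{b_t}^{-1/2}.
$$
Replacing an entry of $a$ by $L$ does not decrease its cell size. Summing over $J$ and using (3) again gives
$$
\|z_a\|\le(4e\sqrt r)^d\zeta. \tag{5}
$$

**Step 3: distant patterns are nearly orthogonal.** For any flags $x,x'$, the supports of $u_b(x)$ and $u_{b'}(x')$ share at most $\prod_t\min(n_{b_t},n_{b'_t})$ tuples. By (3),
$$
0\le\langle u_b(x),u_{b'}(x')\rangle\le e^{2d}\prod_t\frac1{\max(n_{b_t},n_{b'_t})}.
$$
The right side does not increase when an entry is replaced by $L$. Define
$$\theta(\ell,\ell')=\sqrt{\min(n_\ell,n_{\ell'})/\max(n_\ell,n_{\ell'})}.$$
Summing the $4^d$ terms of $\langle\xi_a(x),\xi_{a'}(x')\rangle$ and using $\|\mu\|_1\le1$ gives
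$$
|\langle z_a,z_{a'}\rangle|\le(4e^2)^d\prod_t\theta(a_t,a'_t). \tag{6}
$$

**Step 4: combining the bounds.** By (5), we also have $|\langle z_a,z_{a'}\rangle|\le(4e\sqrt r)^{2d}\zeta^2$. The geometric mean of this bound and (6) is
$$
|\langle z_a,z_{a'}\rangle|\le(8e^2\sqrt r)^d\,\zeta\prod_t\sqrt{\theta(a_t,a'_t)}.
$$
By (1), $\theta(\ell,\ell')^2\le re^{-|\ell-\ell'|/r}$. Hence $\sum_{\ell'}\sqrt{\theta(\ell,\ell')}\le r^{1/4}(1+8r)\le9r^{5/4}$.

Every absolute row sum of the Gram matrix of the $z_a$ is therefore at most $(72e^2r^{7/4})^d\zeta\le(24r)^{2d}\zeta$. This bounds its operator norm, and (4) completes the proof. ∎

### 4.2 Hiding Miscalibration

*Proof of Theorem 4.1.* Put $\gamma=2/r$. We build $\mathcal D'$ by rounding the prediction and then shuffling a few labels.

**Rounding.** For a shape $s$ and a flag $x$, define
$$
V(s,x)=\frac1{\sum_\ell s_\ell}\sum_\ell s_\ell\,\frac{\mathbf 1_{A_\ell}}{N_\ell}\in\Delta_k,
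$$
and let $\bar v=V(s(v),x(v))$.

The vector $v$ is a mixture of the uniform distributions on its top-$N$ sets, with coefficients $N(v_N^\downarrow-v_{N+1}^\downarrow)$. If $N_{\ell-1}<N\le N_\ell$, then $N\ge(1-1/r)N_\ell$. So $\mathbf 1_{A_\ell}/N_\ell$ is coordinatewise at least $1-1/r$ times the uniform distribution on the top $N$ labels. Also $s_\ell/\sum_{\ell'}s_{\ell'}\ge\frac r{r+1}\beta_\ell$. Together these give
$$
\bar v\ge\frac{r-1}{r+1}\,v\ge(1-\gamma)v.
$$

Write $\bar v=(1-\gamma)v+\gamma u$ with $u\in\Delta_k$. Let $\bar y$ equal $y$ with probability $1-\gamma$, and otherwise draw it from $u$. Then
$$
\mathbf E[\bar y-\bar v\mid v,y]=(1-\gamma)(y-v),\qquad\|\bar v-v\|_1\le2\gamma. \tag{7}
$$
Since $\|y-v\|_1\le2$, passing to $(\bar v,\bar y)$ changes the correlation of a smooth weight by at most $2\gamma+4\gamma$.

**Shuffling.** Let $\sigma$ be a product of independent uniform transpositions, whose number is Poisson with mean $(k-1)/r$. Let $\mathcal D'$ be the law of $(\sigma\bar v,\sigma\bar y)$, with $\sigma$ drawn independently for each example.

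Each label moves with probability at most $\gamma$, so $\mathbf E\|\sigma p-p\|_1\le2\gamma$ for all $p\in\Delta_k$. Shuffling therefore changes the correlation of a smooth weight by at most
$$\mathbf E\big[\|\sigma\bar y-\bar y\|_1+3\|\sigma\bar v-\bar v\|_1\big]\le8\gamma.$$
The total change is at most $14\gamma=28/r$, which proves part 1.

**Removing high levels.** Define
$$
\nu_{s,i}(x)=\mathbf E_{\mathcal D}\big[(y_i-v_i)\,\mathbb I[s(v)=s,\ x(v)=x]\big].
$$
Then $\|\nu_{s,i}\|_1\le1$ and $\sum_{s,i}\|\nu_{s,i}\|_1\le2$. By (2),
$$
\mathrm{rCE}_r(\mathcal D)^2=\sum_{s,i,j}2^{-|j|-L}\Big\|\sum_x\nu_{s,i}(x)\varphi_j(x)\Big\|^2. \tag{8}
$$

Fix any weight $w$. We work in $L^2(S_k)$, with the uniform probability measure and the action $(\rho(\sigma)f)(\pi)=f(\pi\sigma)$. Define vectors of norm at most one by
$$
\Phi_s(x,i):\ \pi\mapsto w_{\pi(i)}\big(V(s,\pi x)\big).
$$
They satisfy $\rho(\sigma)\Phi_s(x,i)=\Phi_s(\sigma x,\sigma(i))$. By (7), the function $\pi\mapsto\mathrm{cor}_{\pi\mathcal D'}(w)$ equals $(1-\gamma)TF$, where
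$$
T=\mathbf E_\sigma\,\rho(\sigma),\qquad F=\sum_{s,i,x}\nu_{s,i}(x)\Phi_s(x,i),\qquad\|F\|\le2.
$$

We have $T=\exp(-\frac{k-1}r(I-\Theta))$, where $\Theta$ is the average of the transpositions. By (F3), $T$ acts on each irreducible of level $h$ as a scalar in $(0,e^{-h/r}]$. Let $P$ be the orthogonal projection onto levels below $d$. Then
$$
\|TF\|\le\|PF\|+2e^{-d/r}. \tag{9}
$$

**Bounding low levels.** For each shape $s$, the map
$$\Psi_s(x)=k^{-1/2}\sum_iP\Phi_s(x,i)\otimes e_i$$
is equivariant and has norm at most one. By (F2), it takes values in a representation whose levels are at most $d$. Lemma 4.2 and (8) give
$$
\Big\|\sum_x\nu_{s,i}(x)P\Phi_s(x,i)\Big\|\le\sqrt k\,\Big\|\sum_x\nu_{s,i}(x)\Psi_s(x)\Big\|\le\sqrt k\,(24r)^d\,2^{(d+L)/4}\sqrt{\mathrm{rCE}_r(\mathcal D)}.
$$
Summing over $k$ labels and at most $(e(r+2))^L$ shapes yields
$$\|PF\|\le k^{3/2}(30r)^{d+L}\sqrt{\mathrm{rCE}_r(\mathcal D)}.$$
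Together with (9), this proves part 2. ∎

## 5 Auditing for Notions That Respect Merging

A surjection $f:[k]\to[k_0]$ merges labels: it sends $v$ to the vector with entries $(fv)_j=\sum_{i:f(i)=j}v_i$. Let $f\mathcal D$ be the law of $(fv,fy)$. A sequence of families $\mathcal W=(\mathcal W_k)_{k\ge2}$ *respects merging* if
$$\mathrm{CE}_{\mathcal W_{k_0}}(f\mathcal D)\le\mathrm{CE}_{\mathcal W_k}(\mathcal D)\qquad\text{for all }f\text{ and }\mathcal D.$$
Subset smooth, projected smooth and full smooth calibration have this property, since each is closed under $w\mapsto(w_{f(i)}(fv))_{i\in[k]}$.

Define
$$
M_d(\mathcal D)=\mathbf E[(y-v)\otimes v^{\otimes d}],\qquad
\alpha_d=\sup\{\mathrm{CE}_{\mathcal W_k}(\mathcal D):k\ge2,\ M_d(\mathcal D)=0\}.
$$
Let $\alpha_{-1}$ be the same supremum without the constraint on $M_d$. Because $\sum_iv_i=1$, the condition $M_d=0$ says that $y-v$ is uncorrelated with every polynomial of degree at most $d$. This is exact degree-$d$ calibration. In particular, $\alpha_d$ is nonincreasing in $d$.

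**Theorem 5.1.** *Let $\mathcal W$ be smooth and respect merging. If $d\ge0$ and $\alpha_d<\alpha<\alpha_{d-1}$, then the least cost of auditing $\mathcal W_k$ at level $\alpha$ is $\Theta(k^{d+1})$ as $k\to\infty$. If $\alpha<\lim_d\alpha_d$, the cost is $k^{\omega(1)}$. The implied constants may depend on $\mathcal W$ and $\alpha$.*

So $\mathcal W$ has polynomial cost at every positive level exactly when $\alpha_d\to0$. The proof uses a repair lemma whose constant does not depend on $k$. Here $\|\cdot\|_1$ is the entrywise norm.

**Lemma 5.2.** *For each $d\ge0$ there is a constant $\Lambda_d$ with the following property. For every $\mathcal D$ there is a nonnegative measure $\mathcal D^+$ of mass $\lambda\le\Lambda_d\|M_d(\mathcal D)\|_1$ such that $\mathcal D^*=(\mathcal D+\mathcal D^+)/(1+\lambda)$ has $M_d(\mathcal D^*)=0$. The measure $\mathcal D^+$ has finite support and rational predictions, and its labels lie in the support of its predictions. Every weight satisfies $|\mathrm{cor}_{\mathcal D^*}(w)-\mathrm{cor}_{\mathcal D}(w)|\le4\lambda$.*

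*Proof.* The tensor $M=M_d(\mathcal D)$ sums to zero over its first index and is symmetric in the others. It is therefore a nonnegative combination, of total weight $\|M\|_1/2$, of tensors $(e_i-e_j)\otimes S$. Here $i\ne j$, and $S$ is the symmetrization of some $e_{i_1}\otimes\dots\otimes e_{i_d}$.

Consider the rational predictions supported on $\{i,j,i_1,\dots,i_d\}$ with $v_i,v_j\ge1/4$. A homogeneous polynomial in those coordinates that vanishes on all these predictions is zero. So their $d$-th tensor powers span the symmetric tensors on those coordinates, and we can write $S=\sum_pb_p(v^{(p)})^{\otimes d}$. Up to relabeling there are finitely many choices of $(i,j,i_1,\dots,i_d)$, so $\sum_p|b_p|$ is bounded in terms of $d$.

Place mass $4|b_p|$ on the prediction $v^{(p)}$, with label mean $v^{(p)}-\mathrm{sign}(b_p)(e_i-e_j)/4$. These masses contribute $-(e_i-e_j)\otimes S$ to $M_d$. Combining them with the coefficients of $M$ gives $\mathcal D^+$. The last claim follows from $|\langle y-v,w(v)\rangle|\le2$. ∎

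*Proof of Theorem 5.1.* **Upper bound.** Lemma 5.2 gives
$$
\mathrm{CE}_{\mathcal W_k}(\mathcal D)\le\alpha_d+4\Lambda_d\|M_d(\mathcal D)\|_1 .
$$
An error above $\alpha>\alpha_d$ thus forces $\|M_d\|_2=\Omega(k^{-(d+1)/2})$.

Choose a tensor $G$ of order $d+1$ with independent uniform signs, and query $w_i(v)=\langle G,e_i\otimes v^{\otimes d}\rangle\in[-1,1]$. Its correlation is $\langle G,M_d\rangle$. By the Paley–Zygmund inequality, this has magnitude at least $\|M_d\|_2/2$ with probability at least $3/16$. Six independent queries of tolerance $\Omega(k^{-(d+1)/2})$ suffice.

**Lower bound.** We show that $\alpha<\alpha_{d-1}$ forces cost $\Omega(k^{d+1})$. This also gives the superpolynomial claim.

Choose $\mathcal D_0$ on some number $k_0$ of labels, with error above $\alpha$ and $M_{d-1}=0$. For $d=0$ the second condition is omitted. Round its predictions to a fine finite set of strictly positive rational vectors. This changes $M_{d-1}$ and, by smoothness, the error arbitrarily little. If $d\ge1$, apply Lemma 5.2 to restore $M_{d-1}=0$. We may therefore assume that, for some fixed integer $t>d$, the vector $tv-y$ always has nonnegative integer entries.

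Given $(v,y)\sim\mathcal D_0$, form a word in $[k_0]^t$. Its first letter is the label, and the rest is a uniform arrangement of the multiset with counts $tv-y$. Let $P$ be the law of this word. Let $\tilde P$ be its law when the label is redrawn from $v$. Then $\tilde P$ is the symmetrization of $P$ over positions. Put $\omega=P-\tilde P$.

We claim that every marginal of $\omega$ on $d$ positions vanishes. Given $(v,y)$, the probability of specified letters in $h$ positions other than the first is $Q(tv-y)$, for a polynomial $Q$ of degree $h$. There are two cases.

- If the $d$ positions include the first, an entry of the marginal is $\mathbf E[(y_i-v_i)Q(tv-e_i)]$ with $\deg Q=d-1$.
- Otherwise it is $\sum_i\mathbf E\big[(y_i-v_i)\big(Q(tv-e_i)-Q(tv)\big)\big]$ with $\deg Q=d$, where we used $\sum_i(y_i-v_i)=0$. The difference has degree at most $d-1$.

Both expressions vanish because $M_{d-1}=0$. For $d=0$ the claim says only that $\omega$ has total mass zero.

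Now let $f:[k]\to[k_0]$ be uniformly random, and let $I=(i_1,\dots,i_t)$ range over tuples of distinct labels in $[k]$. Define $\mathcal D_f$ by drawing $I$ with probability proportional to $P(f(I))$ and outputting $v_I=\frac1t\sum_je_{i_j}$ and $y=e_{i_1}$. With $I$ uniform and $Z_f=\mathbf E_IP(f(I))$, symmetrizing over positions gives
$$
Z_f\,\mathrm{cor}_{\mathcal D_f}(w)=\mathbf E_I\big[\omega(f(I))\,w_{i_1}(v_I)\big]. \tag{10}
$$
If $I$ and $I'$ share at most $d$ labels, then $\mathbf E_f[\omega(f(I))\omega(f(I'))]=0$, by conditioning on $f(I')$ and using the claim. Two uniform tuples share more than $d$ labels with probability $O(k^{-(d+1)})$. The right side of (10) therefore has second moment $O(k^{-(d+1)})$.

Condition on the event that every fiber of $f$ has size $k/k_0\pm k^{2/3}$. It has probability $1-o(1)$. On this event $Z_f=(1+o(1))k_0^{-t}$, and $f\mathcal D_f$ is within $o(1)$ of $\mathcal D_0$ in total variation. Since $\mathcal W$ respects merging, $\mathrm{CE}_{\mathcal W_k}(\mathcal D_f)>\alpha$ for large $k$. Lemma 2.4 gives cost $\Omega(k^{d+1})$. ∎

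## 6 Lower Bounds for Complete Notions

Call a weight *invariant* if $w(\pi v)=\pi w(v)$ for all $\pi$ and $v$. A single smooth invariant weight forms a smooth symmetric family, and one query audits it at level $\alpha$ with cost $O(\alpha^{-2})$. Any complete notion must therefore control all such weights.

Our first result applies to all algorithms. It shows that the exponent's dependence on $\varepsilon$ in the auditor of Corollary 3.3 is optimal up to the logarithm.

**Theorem 6.1.** *Let $\varepsilon\le1/2048$ and $k\ge\varepsilon^{-2}$. Suppose an algorithm accepts every perfectly calibrated distribution and rejects whenever some smooth invariant weight has correlation above $\varepsilon$, each with probability at least $2/3$. Then it needs $\Omega(k^{c/\varepsilon})$ samples, for an absolute constant $c>0$.*

The second result separates the rank kernel from earlier measures.

**Theorem 6.2.** *For every $d$ and all sufficiently large $k$, there is a distribution $\mathcal D$ such that:*

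1. *some smooth invariant weight has correlation at least $1/1024$;*
2. *$M_d(\mathcal D)=0$;*
3. *$\mathrm{kCE}_K(\mathcal D)^2=O_d(k^{-(d+2)})$ for every kernel $K$ with diagonal at most one that depends only on $\langle v,v'\rangle$ and $\|v-v'\|_1$.*

Part 3 covers the normalized multinomial kernel of [GHR24] at every degree, and the $\ell_1$-Laplace kernel at every bandwidth. No inverse-polynomial threshold makes either complete. By part 2 and Theorem 5.1, every smooth notion that respects merging and has polynomial cost at all positive levels can have arbitrarily small error while part 1 holds. This includes projected smooth calibration.

Both proofs use a packing of monotone vectors in the style of [Bir87].

**Lemma 6.3.** *Let $m,n\ge1$ and $k\ge m2^{n+2}$. There is a set $Z$ of at least $e^{mn/8}$ sorted predictions at pairwise $\ell_1$ distance at least $1/(32m)$. Each has first entry $1/2$ and all other entries at most $1/4$. They all have support size $1+m(2^{n+2}-4)$, and together they use at most $3mn+1$ nonzero values.*

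*Proof.* Take bits $b_{\ell,p}$ for $\ell\in[n]$ and $0\le p<m$. For each pair $(\ell,p)$ in lexicographic order, write $2^\ell$ copies of $2^{-\ell}(2m-p+b_{\ell,p}/2)$, followed by $2^\ell$ copies of $2^{-\ell}(2m-p-b_{\ell,p}/2)$.

This sequence is nonincreasing and has sum $nm(3m+1)\le4nm^2$. Each differing bit contributes exactly one to the $\ell_1$ distance between two such sequences. Scale the sum to $1/2$, prepend the entry $1/2$, and pad with zeros. Finally, restrict the bit strings to a code of distance at least $mn/4$ and size at least $e^{mn/8}$, which exists by the Gilbert–Varshamov bound. ∎

For signs $\chi:Z\to\{\pm1\}$, define
$$
g(u)=\sum_{z\in Z}\chi(z)\max\Big(0,\frac1{64m}-\|u-z\|_1\Big),\qquad w_\chi(v)=\tfrac12\,g(v^\downarrow)\,v.
$$
The bumps in $g$ have disjoint interiors, so $g$ is 1-Lipschitz. Sorting does not increase $\ell_1$ distance. Hence $w_\chi$ is smooth and invariant.

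For a distribution $p$ on $Z$, let $\mathcal D_{p,\chi}$ draw the prediction $z\sim p$ and a label with mean $z+\chi(z)(e_1-z)$. This mean lies in $\Delta_k$ because $z_1=1/2$. Since $\langle e_1-z,z\rangle=1/2-\|z\|_2^2\ge1/8$,
$$
\mathrm{cor}_{\mathcal D_{p,\chi}}(w_\chi)\ge\frac1{1024m}. \tag{11}
$$

*Proof of Theorem 6.1.* We use the birthday argument of [GHR24]. Take $m=\lfloor1/(2048\varepsilon)\rfloor$ and $n=\lfloor\log_2(k/m)\rfloor-2$, so that $|Z|=k^{\Omega(1/\varepsilon)}$. Let $p$ be uniform and let $\chi$ be uniformly random. By (11), the algorithm must reject every $\mathcal D_{p,\chi}$.

Conditioned on the sampled predictions being distinct, their labels are independent, with means equal to the predictions. This is also their law under the perfectly calibrated distribution with marginal $p$. With $N$ samples, the two experiments are thus within total variation $N^2/|Z|$. Hence $N=\Omega(\sqrt{|Z|})$. ∎

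*Proof of Theorem 6.2.* Take $m=1$, and fix $n>d$ with $e^{n/8}>(3n+1)^{d+1}$. For $z\in Z$, let $Q_z$ be the joint law of $d+1$ of its nonzero entries, sampled without replacement. These laws lie in a space of dimension less than $|Z|$. So there are coefficients with $\sum_zb_zQ_z=0$ and $\sum_z|b_z|=1$.

Put $p(z)=|b_z|$ and $\chi(z)=\mathrm{sign}(b_z)$, with either sign when $b_z=0$. Let $\mathcal D$ be the average of $\pi\mathcal D_{p,\chi}$ over all $\pi$. Part 1 follows from (11) and invariance.

Define $R(v)_i=\mathbb I[v_i=1/2]-v_i$. The mean of $y-v$ at the prediction $\pi z$ is $\chi(z)R(\pi z)$. The support of $\pi z$ has a law that does not depend on $z$. Given that support, the law of any $d+1$ or fewer of its entries is a marginal of $Q_z$, so it vanishes when summed against $b_z$. Each entry of
$$M_d(\mathcal D)=\sum_zb_z\,\mathbf E_\pi\big[R(\pi z)\otimes(\pi z)^{\otimes d}\big]$$
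involves at most $d+1$ coordinates. This proves part 2.

For part 3, write
$$
\mathrm{kCE}_K(\mathcal D)^2=\sum_{z,z'}b_zb_{z'}\,\mathbf E_{\pi,\pi'}\big[\langle R(\pi z),R(\pi'z')\rangle\,K(\pi z,\pi'z')\big].
$$
Since $\|v-v'\|_1=2-2\sum_i\min(v_i,v'_i)$, the bounded integrand depends only on the entries in the intersection of the two supports. Condition on the supports. If they share at most $d+1$ labels, the sum vanishes as above. Their size depends only on $d$, so they share more labels with probability $O_d(k^{-(d+2)})$. ∎

**The hypotheses are needed.** No polynomial-sample auditor is complete if any one of the three hypotheses is relaxed as follows.

- *Symmetry.* Without it, every smooth singleton qualifies. Their union is full smooth calibration, which needs $\exp(\Omega(k))$ samples at a small constant level [GHR24, Theorem 3.4].
- *Query cost.* The orbit of one smooth weight is symmetric and has at most $k!$ members. So $O(k\log k/\alpha^2)$ samples suffice to audit it in unlimited time. The union of these orbits is again full smooth calibration, so sample complexity cannot replace query cost.
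- *Smoothness.* For $k\ge4$, take an arbitrarily large finite set $Z$ of sorted predictions with first entry $1/2$ and the others at most $1/4$. Let $g=\chi$ on $Z$ and $g=0$ elsewhere. Then $w_\chi$ is invariant and has correlation at least $1/16$. The proof of Theorem 6.1 shows that no finite sample size suffices.
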